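\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\1}{\mathds{1}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qset}{\mathbb{Q}_1}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ste}{\tilde{\nabla}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Counting Wrong Signs: A Short Proof of Sample Complexity Bounds for the Straight-Through Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
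\maketitle

\begin{abstract}
The straight-through estimator (STE) makes it possible to train networks whose loss is piecewise constant. For a two-layer network with $n$ binary weights, binary activations and Gaussian inputs, Jeong, Xin and Yin proved that the averaged STE iterates recover the planted weights from $O(n^2)$ samples. With $O(n^4)$ samples, they showed that the iterates themselves hit these weights infinitely often and, under label noise, may also leave them infinitely often. We derive these results from two short lemmas. The first is a single application of Bernstein's inequality. The second is a telescoping sum that bounds the number of wrong signs by the accumulated gradient error, for all admissible step sizes and initializations at once. The simpler argument also lowers the $O(n^4)$ bound to $O(n^3)$.
\end{abstract}

\medskip
\noindent\textbf{Keywords.} quantization, straight-through estimator, mistake bound, sigma-delta modulation

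\medskip
\noindent\textbf{MSC codes.} 68T07, 68Q32, 90C26

\section{Introduction}

A network with one-bit weights and activations is cheap to store and evaluate, but its training loss has no useful gradient. The usual remedy is to accumulate surrogate gradients in a real-valued latent vector and to use the signs of that vector as weights \cite{courbariaux}. The surrogate comes from the straight-through estimator (STE) \cite{bengio}, which substitutes a nonzero function for the derivative of each step function in the chain rule.

Jeong, Xin and Yin \cite{jxy} gave finite-sample guarantees for this method in a planted two-layer model. To our knowledge, theirs is the only proof of these guarantees. It has two parts. To show that the surrogate gradient concentrates, they split it into diagonal, cross and noise terms, split the diagonal term into three orthogonal components, and estimate the five pieces separately. To control the iterates, they follow each latent coordinate through its zero crossings, show that a wrong sign is repaired in one step, and bound the length of the following run of correct signs. This cycle analysis is carried out for constant steps and then adapted to decaying steps and to nonzero initialization.

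Neither the decompositions nor the cycles are needed. In any fixed direction, the surrogate gradient of one sample is a product of two sub-Gaussian variables, so it can be treated whole. Each wrong sign pushes its latent coordinate toward the correct side, and only gradient error can push it back. Adding up the updates therefore bounds the number of wrong signs, regardless of how they are spaced.

\subsection{Contributions}
We prove both main theorems of \cite{jxy}, including their formal versions (Theorems 5--8 and Corollary 2 there).
\begin{itemize}
\item Lemma~\ref{lem:conc} replaces the five concentration estimates by one. The mean of the surrogate gradient is computed on the spot by a reflection, so the only outside input is textbook material on Bernstein's inequality.
\item Lemma~\ref{lem:count} replaces the cycle analysis and its extensions by one inequality. Its maximum over the coordinates gives ergodic convergence, and its sum over the coordinates gives recurrence.
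\item As by-products, recurrence needs $O(n^3)$ samples instead of $O(n^4)$, and the failure probability does not depend on the number $m$ of hidden units.
\end{itemize}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_p$ for the $\ell_p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\|\bv\|_0$ for the number of nonzero entries of $\bv$. Scalar functions act on vectors entrywise, $\theta(x)=\1_{\{x\ge0\}}$, and $\mathrm{sign}(0)=1$. The sub-exponential ($\alpha=1$) and sub-Gaussian ($\alpha=2$) norms are $\|X\|_{\psi_\alpha}=\inf\{s>0:\E\exp(|X/s|^\alpha)\le2\}$.

\section{Background and Related Work}

\paragraph{Straight-Through Estimator.}
From \cite{jxy} we keep the view of the update as a linear drift plus a perturbation, the union bound over the binary cube, and the use of noise symmetry to prove escape. The formula for the drift comes from the population analyses \cite{yin,long}. Long, Yin and Xin \cite{long} also proved recurrence for the population dynamics when a real-valued teacher is close to a binary vector in an $\ell_1$ sense. Our use of the $\ell_1$ norm parallels their condition, with a perturbation that now changes from step to step. Other settings are treated by Mohamed et al.\ \cite{mohamed}, who analyze STE for sparse recovery as a perturbed oracle algorithm, and by Eamaz \cite{eamaz}, who studies wide deep networks.

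\paragraph{Mistake Bounds and Sigma-Delta Modulation.}
Counting mistakes by summing their corrective effect is the idea behind the perceptron bound \cite{novikoff}. Closer still is first-order sigma-delta modulation, where a bound on the state and a telescoping sum show that a bit stream tracks its input on average; see Daubechies and DeVore \cite{dd}. For constant steps, recursion \eqref{eq:scalar} below has exactly this form. Lemma~\ref{lem:count} is a one-sided version of that classical argument, with variable steps. For a single quantized weight, the balance between updates on the two sides of a threshold is discussed in \cite{nagel,xu}.

\section{Problem Setup}

We use the model of \cite{jxy}. An input is a matrix $\Z\in\R^{m\times n}$ with rows $\z_1^\top,\dots,\z_m^\top$. The second layer $\bv\in\R^m\setminus\{\mathbf 0\}$ is known, and the network output is $\bv^\top\theta(\Z\w)$, where $\w$ ranges over the unit vectors in $\Qset:=\{\pm1/\sqrt n\}^n$. An unknown $\w^*\in\Qset$ produces the labels
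\[
y_{\Z}=\bv^\top\theta(\Z\w^*)+\xi .
\]
The training set comes from $N$ independent copies $(\Z^{(i)},\xi^{(i)})$ of $(\Z,\xi)$.

\begin{assumption}[Input Data]\label{as:data}
The entries of $\Z$ are independent $\mathcal N(0,1)$ variables.
\end{assumption}

\begin{assumption}[Label Noise]\label{as:noise}
The variable $\xi$ is symmetric, independent of $\Z$, and satisfies $\|\xi\|_{\psi_2}\le K_\xi$.
\end{assumption}

The independence of $\xi$ and $\Z$ is also used in \cite[proof of Lemma 5]{jxy}. We do not need the restriction $m=O(2^n)$ imposed there.

\subsection{STE-Gradient Method}
Differentiate the squared loss $l=\frac12(\bv^\top\theta(\Z\w)-y_{\Z})^2$ formally, with the derivative of ReLU in place of $\theta'$. The result is
\begin{equation}\label{eq:grad}
\ste l(\w)=\Big(\sum_{k=1}^m v_k\,\theta(\z_k^\top\w)\,\z_k\Big)(R-\xi),
\qquad R:=\bv^\top\big(\theta(\Z\w)-\theta(\Z\w^*)\big).
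\end{equation}
Let $\ste L(\w)$ be the average of \eqref{eq:grad} over the $N$ samples, and let $\Q(\x):=\mathrm{sign}(\x)/\sqrt n$. Starting from any $\x^0\in\R^n$, the method iterates
\begin{equation}\label{eq:alg}
\w^t=\Q(\x^t),\qquad \x^{t+1}=\x^t-\eta_{t+1}\ste L(\w^t),\qquad t\ge0 .
\end{equation}

\begin{assumption}[Step Size]\label{as:step}
The sequence $(\eta_t)_{t\ge1}$ is positive and nonincreasing, with $\sum_t\eta_t=\infty$ and $\eta_{t+1}/\eta_t\to1$.
\end{assumption}

\section{Main Results}

Let $\tau:=2\sqrt{2\pi}$, and let $C$ be the universal constant fixed after \eqref{eq:bern} below. Define
\[
D:=\frac{2\|\bv\|^2}{\tau\sqrt n},\qquad
\kappa:=\frac{\|\bv\|_1^2+K_\xi\|\bv\|_1}{\|\bv\|^2}\ge1,\qquad
\rho:=\frac{C\kappa n}{\sqrt N}.
\]
Here $D$ is the drift on a coordinate with the wrong sign. The number $\rho$ is the perturbation-to-drift ratio of \cite{jxy}, with their universal constants taken to be $C'=C''=2C$.

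The step sizes and the initialization enter only through a burn-in time $T_0$. Put $\eta_0:=\eta_1$ and $S_t:=\eta_1+\dots+\eta_t$, with $S_0=0$. Let $t_*\ge0$ be the least integer such that $\eta_t\le2\eta_{t+1}$ for all $t\ge t_*$, and set
\begin{equation}\label{eq:T0}
T_0:=\min\big\{t\ge t_*:\ S_t\ge 2S_{t_*}+2\|\x^0\|_\infty/D\big\}.
\end{equation}
Both integers are finite by Assumption~\ref{as:step}. If $\|\x^0\|_\infty\le c_0/\sqrt n$, then $T_0$ is bounded in terms of $c_0$, $\|\bv\|$ and the step sizes alone. If $\x^0=\mathbf 0$ and $\eta_t\propto t^{-p}$ with $0\le p\le1$, then $T_0=0$.

\subsection{Ergodic Convergence}

\begin{theorem}\label{thm:ergodic}
Let Assumptions~\ref{as:data}--\ref{as:step} hold, and let $N>9C^2\kappa^2n^2$, that is, $\rho<1/3$. With probability at least $1-e^{-n}$, the averages $\overline{\w}^T:=\frac1T\sum_{t=1}^T\w^t$ satisfy
\begin{equation}\label{eq:ergodic}
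\big\|\overline{\w}^T-\w^*\big\|_\infty\le\frac1{\sqrt n}\left(\frac{2\rho}{1-\rho}+\frac{2(T_0+1)}{T}\right)
\qquad\text{for all }T\ge1,
\end{equation}
and $\Q(\overline{\w}^T)=\w^*$ whenever $T>2(T_0+1)(1-\rho)/(1-3\rho)$.
\end{theorem}

The first term in \eqref{eq:ergodic} is $O(\kappa\sqrt{n/N})$. The theorem contains Theorems 1, 5 and 7 and Corollary 2 of \cite{jxy}. Those results assume $\rho<1/5$ and have failure probability $5m\,e^{-\Omega(n)}$. For constant steps and $\x^0=\mathbf 0$ they have $4/T$ in place of our $2/T$, and for general steps they have $1-1.1\rho$ in place of $1-\rho$.

\subsection{Non-Ergodic Convergence}

\begin{theorem}\label{thm:recur}
Let Assumptions~\ref{as:data}--\ref{as:step} hold, and let $N>C^2\kappa^2n^2(1+\sqrt n)^2$, that is, $\rho<1/(1+\sqrt n)$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-n}$,
\[
\#\{t\in[T]:\w^t=\w^*\}\ge\Big(1-\frac{\sqrt n\,\rho}{1-\rho}\Big)T-n(T_0+1)\qquad\text{for all }T\ge1 .
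\]
The coefficient of $T$ is positive, so $\w^*$ is visited infinitely often.
\item[(b)] Suppose also that the law of $\xi$ has no atoms. Then, with probability at least $\frac12-2^{-\|\bv\|_0N-1}-e^{-n}$, the iterates both visit and leave $\w^*$ infinitely often.
\end{enumerate}
\end{theorem}

This contains Theorems 2, 6 and 8 of \cite{jxy}, whose sample size requirement includes $N\ge25C^2\kappa^2(n+4)^4$. Here $N>4C^2\kappa^2n^3$ is enough.

\section{Proofs}

Define the normalized gradient error $\beps(\w)\in\R^n$ by
\begin{equation}\label{eq:eps}
\ste L(\w)=\frac{\|\bv\|^2}{\tau}(\w-\w^*)+D\,\beps(\w).
\end{equation}
We first show that $\beps$ is uniformly small, and then bound the number of wrong signs in terms of $\beps$.

\subsection{Concentration Bound for the STE-Gradient}

We use the following standard facts \cite[Sections 2.5--2.8]{vershynin}. The norm $\|X\|_{\psi_2}$ is monotone in $|X|$, and it is at most $2$ if $X\sim\mathcal N(0,1)$ or $X\equiv1$. For any $X$ and $Y$, independent or not, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. Finally, Bernstein's inequality gives a universal $c>0$ such that i.i.d.\ variables with $\|X_i\|_{\psi_1}\le K$ satisfy
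\begin{equation}\label{eq:bern}
\Pr\Big(\Big|\frac1N\sum_{i=1}^NX_i-\E X_1\Big|>\lambda K\Big)\le2e^{-cN\lambda^2},\qquad 0\le\lambda\le1 .
\end{equation}
We fix $C:=4\tau/\sqrt c$.

\begin{lemma}[Gradient Error]\label{lem:conc}
Let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let $\rho\le1/2$. With probability at least $1-e^{-n}$,
\begin{equation}\label{eq:good}
\|\beps(\w)\|_\infty\le\rho\quad\text{and}\quad\|\beps(\w)\|_1\le\sqrt n\,\rho\qquad\text{for all }\w\in\Qset .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: The Mean.} Fix $\w\in\Qset$. The reflection $\Z\mapsto-\Z$ preserves the law of $\Z$. Almost surely it changes the sign of $R$, hence fixes $R\z_k$, and it turns $\theta(\z_k^\top\w)$ into $1-\theta(\z_k^\top\w)$. Therefore
\[
\E\big[\theta(\z_k^\top\w)R\z_k\big]=\frac12\,\E[R\z_k]
=\frac{v_k}{2}\,\E\big[\big(\theta(\z_k^\top\w)-\theta(\z_k^\top\w^*)\big)\z_k\big]
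=\frac{v_k}{\tau}(\w-\w^*).
\]
The second equality holds because $\z_k$ is centered and independent of the other rows. The third uses $\E[\theta(\z_k^\top\bd)\z_k]=\bd/\sqrt{2\pi}$ for unit vectors $\bd$, which follows by rotating $\bd$ to a coordinate axis. Since $\xi$ is centered and independent of $\Z$, \eqref{eq:grad} gives $\E\,\ste l(\w)=\|\bv\|^2(\w-\w^*)/\tau$. Thus $D\beps(\w)$ is the deviation of $\ste L(\w)$ from its mean.

\textbf{Step 2: The Deviation.} For a unit vector $\bd$, \eqref{eq:grad} gives
\[
|\inner{\bd,\ste l(\w)}|\le\Big(\sum_{k=1}^m|v_k|\,|\z_k^\top\bd|\Big)\big(\|\bv\|_1+|\xi|\big).
\]
The two factors have $\psi_2$ norms at most $2\|\bv\|_1$ and $2\|\bv\|_1+K_\xi$, so the left side has $\psi_1$ norm at most $K:=4\kappa\|\bv\|^2$. Take $\lambda:=\rho D/K=\rho/(2\tau\kappa\sqrt n)\le1$. Our choice of $C$ makes $cN\lambda^2=4n$, and \eqref{eq:bern} yields
\[
\Pr\big(|\inner{\bd,\beps(\w)}|>\rho\big)\le2e^{-4n}.
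\]
Now let $\w$ range over $\Qset$, and let $\bd$ range over $\Qset$ and the $n$ coordinate vectors. The total failure probability is at most $2^n(2^n+n)\cdot2e^{-4n}\le16^ne^{-4n}\le e^{-n}$. The coordinate vectors give the first bound in \eqref{eq:good}. The second follows from $\|\beps\|_1=\sqrt n\max_{\bd\in\Qset}\inner{\bd,\beps}$.
\end{proof}

\subsection{Finite-Sample Convergence Analysis}

Let $M_j(T):=\#\{t\in[T]:w_j^t\ne w_j^*\}$ count the wrong signs in coordinate $j$. The next lemma is deterministic.

\begin{lemma}[Counting Wrong Signs]\label{lem:count}
Let Assumption~\ref{as:step} hold, and suppose that $\|\beps(\w)\|_\infty\le\rho\le1/2$ for all $\w\in\Qset$. Then, for all $j\in[n]$ and $T\ge1$,
\begin{equation}\label{eq:count}
M_j(T)\le T_0+1+\frac1{1-\rho}\sum_{t=0}^{T-1}|\epsilon_j(\w^t)| .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma:=\mathrm{sign}(w_j^*)$, $u_t:=\sigma x_j^t/D$, $e_t:=\sigma\epsilon_j(\w^t)$ and $b_t:=\1_{\{w_j^t\ne w_j^*\}}$. Since $\sigma(w_j^t-w_j^*)=-2b_t/\sqrt n$, equations \eqref{eq:alg} and \eqref{eq:eps} become
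\begin{equation}\label{eq:scalar}
u_{t+1}=u_t+\eta_{t+1}(b_t-e_t),\qquad |e_t|\le\rho .
\end{equation}
Moreover, $u_t\ge0$ when $b_t=0$, and $u_t\le0$ when $b_t=1$.

\textbf{Step 1: A Starting Time.} There is an $r\in[t_*,T_0]$ with $u_r\ge0$. Otherwise $b_t=1$ on this whole interval, and \eqref{eq:scalar} and \eqref{eq:T0} give the contradiction
\[
0>u_{T_0}\ge u_0+(S_{T_0}-S_{t_*})-\tfrac12S_{T_0}\ge u_0+\|\x^0\|_\infty/D\ge0 .
\]

\textbf{Step 2: Telescoping.} For $t\ge r$, put $h_t:=u_t/\eta_t$ and $q_t:=\eta_t/\eta_{t+1}\in[1,2]$. Suppose that $h_t\ge-\rho$, as is true for $t=r$. Then $h_t\ge-\rho b_t$, because $h_t\ge0$ when $b_t=0$. Dividing \eqref{eq:scalar} by $\eta_{t+1}$, we get
\begin{equation}\label{eq:key}
h_{t+1}-h_t=(q_t-1)h_t+b_t-e_t\ \ge\ (1-\rho)b_t-e_t .
\end{equation}
In particular $h_{t+1}\ge(1-2\rho)b_t-\rho\ge-\rho$. By induction, \eqref{eq:key} holds for all $t\ge r$.

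Let $s$ be the last time with $r\le s\le T$ and $b_s=1$. If there is none, then $M_j(T)\le T_0$ and we are done. Otherwise $h_s\le0\le h_r$, and summing \eqref{eq:key} over $r\le t<s$ gives
\[
(1-\rho)\sum_{t=r}^{s-1}b_t\le h_s-h_r+\sum_{t=r}^{s-1}e_t\le\sum_{t=0}^{T-1}|e_t| .
\]
The times $t<r$ and $t=s$ contribute at most $T_0+1$ further wrong signs.
\end{proof}

The hypotheses of either theorem imply $\rho<1/2$. Hence \eqref{eq:good}, and with it \eqref{eq:count}, holds with probability at least $1-e^{-n}$.

\subsubsection{Ergodic Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
We have $|\overline w_j^T-w_j^*|=2M_j(T)/(T\sqrt n)$. On the event \eqref{eq:good}, Lemma~\ref{lem:count} gives $M_j(T)\le T_0+1+\rho T/(1-\rho)$ for every $j$, which proves \eqref{eq:ergodic}. If $T>2(T_0+1)(1-\rho)/(1-3\rho)$, the right side of \eqref{eq:ergodic} is less than $1/\sqrt n$, so $\overline{\w}^T$ has the same signs as $\w^*$.
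\end{proof}

\subsubsection{Last-Iterate Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:recur}]
\textbf{Visits to $\w^*$.} On the event \eqref{eq:good}, summing \eqref{eq:count} over $j$ proves (a):
\[
\#\{t\in[T]:\w^t\ne\w^*\}\le n(T_0+1)+\frac1{1-\rho}\sum_{t=0}^{T-1}\|\beps(\w^t)\|_1
\le n(T_0+1)+\frac{\sqrt n\,\rho}{1-\rho}\,T .
\]

\textbf{Escapes from $\w^*$.} By \eqref{eq:grad},
\[
G:=\inner{\w^*,\ste L(\w^*)}=-\frac1N\sum_{i=1}^Na_i\xi^{(i)},
\qquad a_i:=\sum_{k=1}^mv_k\max\big\{\inner{\z_k^{(i)},\w^*},0\big\}.
\]
Whenever $\w^t=\w^*$, we have $\inner{\w^*,\x^t}\ge0$ and $\inner{\w^*,\x^{t+1}}=\inner{\w^*,\x^t}-\eta_{t+1}G$. Since $\sum_t\eta_t=\infty$, every stay at $\w^*$ is finite if $G>0$.

It remains to find $\Pr(G>0)$. Condition on the signs of the independent Gaussians $\inner{\z_k^{(i)},\w^*}$ with $v_k\ne0$. If all are negative, then $a_i=0$. Otherwise $a_i$ is a nonempty sum of independent atomless variables, so $a_i\ne0$ almost surely. Thus $a_1=\dots=a_N=0$ has probability $2^{-\|\bv\|_0N}$. Given any inputs outside this event, $G$ is symmetric and atomless, since the $\xi^{(i)}$ are independent, symmetric and atomless. Hence $\Pr(G>0)=\frac12(1-2^{-\|\bv\|_0N})$. Intersecting $\{G>0\}$ with the event in (a) proves (b).
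\end{proof}

\section{Concluding Remarks}

Both guarantees of \cite{jxy} follow from one concentration bound and the counting inequality \eqref{eq:count}. The improvement from $n^4$ to $n^3$ has the same source as the simplification. A bound on cycle lengths charges every coordinate the worst-case error $\rho$ at every step, for a total of $n\rho$. The telescoping sum charges only the errors that occur, and these total at most $\sqrt n\,\rho$ per step. We do not claim that $n^3$ is optimal. The noiseless experiments in \cite{jxy} suggest that about $n^2$ samples suffice for the last iterate, and our argument does not settle this.

\end{document}
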